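# A FIRST-MOMENT THRESHOLD FOR ALMOST SURE STABILITY OF WEAKLY COUPLED DISTRIBUTED LMS WITH INDEPENDENT REGRESSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When its penalty coefficient $c$ and its multipliers are zero, the consensus-based distributed least-mean square (D-LMS) algorithm reduces to isolated LMS filters. Suppose that each of these converges with probability one (w.p. 1). We ask whether D-LMS still does for small $c>0$. We consider arbitrary connected networks with ideal links and noise-free linear observations. The regressors are independent across sensors and time, with bounded positive densities and finite moments (e.g., Gaussian). The answer changes at the step-size $\mu^*$ where some isolated filter loses stability in *first absolute moment*. Below $\mu^*$, D-LMS converges w.p. 1 for all small $c$, at a rate that we determine to first order. Above $\mu^*$, every sensor *diverges* w.p. 1 for all small $c$, at a rate of order $c^\alpha$ with $0<\alpha<1$. One sensor suffices to cause this, and the averaged system can remain stable while it happens.

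**Index Terms**— Distributed estimation, LMS algorithm, almost sure stability, Lyapunov exponents

## 1. INTRODUCTION

The D-LMS algorithm of Schizas, Mateos and Giannakis [1, 2] lets a wireless sensor network estimate a common parameter through single-hop exchanges. Each sensor runs an LMS filter, and Lagrange multipliers attached to a set of bridge sensors enforce agreement. Two stability results are given in [1]. The averaged system is stable below an explicit step-size $\mu_u$, which increases to the classical LMS bound as the penalty coefficient $c$ decreases to zero. The algorithm itself converges w.p. 1 below an unspecified smaller step-size.

Later analyses mostly concern the mean and the mean-square error; see, e.g., [3]. Consensus strategies can be unstable in the mean although every node is mean stable [4], but that effect disappears under weak coupling. Primal-dual networks were found in [5] to have narrower stability ranges than diffusion networks. Such criteria do not settle the behavior of sample paths, since a single LMS filter can converge w.p. 1 far beyond its mean-square limit [6]. Heavy tails at such step-sizes are studied in [7] for networks without multipliers.

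This leaves a basic question. If every filter converges on its own, can an arbitrarily small amount of cooperation make the network diverge?

Our main contribution is to show that it can, and to locate the threshold, for ideal links, noise-free data and independent regressors with bounded positive densities and finite moments. The threshold is the step-size at which the first absolute moment of some isolated filter stops decaying. It is the same for every topology and every bridge set. The parameter may have any dimension, and the sensors need not be alike.

The closest mathematical precedent is the fractional-power behavior of the Lyapunov exponent of certain positive $2\times2$ random matrices, predicted by Derrida and Hilhorst [8] and proved by Genovese, Giacomin and Greenblatt [9]. There, positivity of the entries fixes the sign of the exponent. Here the matrices are signed and of arbitrary size, and the sign is what has to be found. We use the two-scale viewpoint of [8], the perturbed Lyapunov method [10], and the tail theory of Kesten [11], Goldie [12], and Guivarc'h and Le Page [13].

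## 2. PROBLEM STATEMENT

Consider $J\ge2$ sensors on an undirected graph, with neighborhoods $\mathcal N_j\ni j$ and a set $\mathcal B$ of bridge sensors. Let $\mathcal B_j:=\mathcal B\cap\mathcal N_j$. At time $t$, sensor $j$ acquires a regressor $h_j(t)\in\mathbb R^p$ and an observation $d_j(t)$. We assume that:

**(a1)** The graph is connected, its links are ideal, and $\mathcal B_i\cap\mathcal B_j\neq\emptyset$ whenever $i$ and $j$ are neighbors.

**(a2)** The observations obey $d_j(t)=h_j^T(t)s_0$.

**(a3)** The regressors are independent across $j$ and $t$. Those of sensor $j$ share a density that is bounded, strictly positive on $\mathbb R^p$, and has all moments finite.

Let $\bar K:=\mathrm{bdiag}(E[h_1h_1^T],\dots,E[h_Jh_J^T])$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

An isolated LMS filter with step-size $\mu$ multiplies its error by $M_j(t):=I-2\mu h_j(t)h_j^T(t)$. With $\Pi_j(t):=M_j(t)\cdots M_j(1)$ and $\Pi_j(0):=I$, its almost sure exponent and its moment growth factors are

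$$\gamma_j:=\lim_{t\to\infty}t^{-1}E\log\|\Pi_j(t)\|,\qquad k_j(q):=\lim_{t\to\infty}\big(E\|\Pi_j(t)\|^q\big)^{1/t}.$$

The premise of our question is that:

**(a4)** Every isolated filter converges exponentially w.p. 1; i.e., $\gamma_j<0$ for all $j$.

Our goal is to decide, for fixed $\mu$, whether D-LMS converges for small $c>0$.

## 3. THE D-LMS ALGORITHM

With a common step-size and penalty coefficient, the recursions of [1] are

$$v_j^b(t)=v_j^b(t-1)+c\,(s_j(t)-\bar s_b(t)),$$

$$\begin{aligned}s_j(t+1)=s_j(t)&+2\mu h_j(t+1)\big[d_j(t+1)-h_j^T(t+1)s_j(t)\big]\\&-\mu\sum_{b\in\mathcal B_j}\big[v_j^b(t)+c\,(s_j(t)-\bar s_b(t))\big],\end{aligned}$$

$$\bar s_b(t+1)=|\mathcal N_b|^{-1}\sum_{j\in\mathcal N_b}\big[c^{-1}v_j^b(t)+s_j(t+1)\big].$$

After at most two iterations, $\sum_{j\in\mathcal N_b}v_j^b(t-1)=0$ and $\bar s_b(t)$ is the average of $s_j(t)$ over $\mathcal N_b$. Both properties persist, so we take a deterministic initialization that has them.

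With $\mathbf 1_b$ the indicator vector of $\mathcal N_b$, define

$$L:=\mathrm{diag}(|\mathcal B_1|,\dots,|\mathcal B_J|)-\sum_{b\in\mathcal B}|\mathcal N_b|^{-1}\mathbf 1_b\mathbf 1_b^T,\qquad A:=L\otimes I_p .$$

By (a1), $L$ is a weighted Laplacian with $L_{ij}<0$ for distinct neighbors $i,j$. Hence $L_{jj}>0$, and $\mathcal W:=\mathrm{range}(A)$ consists of the vectors whose $J$ blocks sum to zero.

Put $\varepsilon:=\mu c$. Stack the vectors $\varepsilon(s_j(t)-s_0)$ into $u(t)$, and the vectors $\mu\sum_{b\in\mathcal B_j}v_j^b(t-1)$ into $w(t)\in\mathcal W$. The state $y=(u,w)\in\mathbb R^{Jp}\times\mathcal W$ then obeys $y(t)=T_\varepsilon(t)y(t-1)$, where

$$T_\varepsilon(t)(u,w):=\big(M(t)u-\varepsilon(w+2Au),\ w+Au\big).\tag{1}$$

Here $M(t)$, and later $\Pi(t)$, is block-diagonal with blocks $M_j(t)$, respectively $\Pi_j(t)$.

## 4. STABILITY ANALYSIS UNDER WEAK COUPLING

We proceed through four lemmas; all proofs are in the Appendix. Apart from Lemma 1, $\mu$ is fixed and $\varepsilon$ is sufficiently small. Positive constants $C$ and $\delta$ may change from line to line, but never depend on $\varepsilon$, time or the state.

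The first lemma identifies the threshold.

**Lemma 1:** *Under (a3), there is $\mu_j^*\in(0,\infty)$ such that $k_j(1)<1$ for $\mu<\mu_j^*$ and $k_j(1)>1$ for $\mu>\mu_j^*$. Moreover, $\gamma_j<0$ for all $\mu$ in an interval $(0,\mu_j')$ with $\mu_j'>\mu_j^*$.*

Let $\mu^*:=\min_j\mu_j^*$. By Lemma 1, (a4) holds up to $\mu^*$ and on a nonempty interval beyond it.

The function $\log k_j$ is convex and vanishes at zero. Under (a4) it is negative for small $q>0$. It tends to infinity, because $k_j(q)\ge2^q\inf_{|v|=1}\Pr(|M_jv|>2)$. So $k_j(\alpha_j)=1$ for a unique $\alpha_j>0$. Let $\alpha:=\min_j\alpha_j$, and call sensor $j$ *critical* if $\alpha_j=\alpha$. Then $\alpha>1$ for $\mu<\mu^*$, and $\alpha<1$ for $\mu>\mu^*$.

Next, we reduce the almost sure behavior of D-LMS to a finite horizon.

**Lemma 2:** *Under (a1)-(a3), there is a number $\gamma=\gamma(\mu,c)$ such that $t^{-1}\log|\phi(y(t))|\to\gamma$ w.p. 1, for every $y(0)\ne0$ and every nonzero linear functional $\phi$ on the state space. If $|y(0)|=1$ and $N>2J$, then*

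$$\big|E\log|y(N)|-N\gamma\big|\le C\log(1/\varepsilon).\tag{2}$$

To construct a Lyapunov function, let

$$Y:=\sum_{t\ge0}\Pi(t),\qquad \bar Y:=\sum_{t\ge0}\|\Pi(t)\|,\qquad \xi(y):=w+AYu .$$

For $q<\alpha$, $E\|\Pi(t)\|^q$ decays geometrically, so $E\bar Y^q<\infty$. The same holds for block $j$ alone when $q<\alpha_j$. The vector $\xi(y)$ is the limit of $w(t)$ under the dynamics $T_0$. It is where the multipliers would settle if they stopped acting on the estimates. Let also $\rho(y):=|u|/|y|$.

**Lemma 3:** *Under (a1)-(a4):*

*(i) $\Pr(|\xi(y)|\le\eta|y|)\le C\eta^\delta$ for all $y\neq0$ and $\eta>0$.*

*(ii) If $u(0)=0$, $w(0)\neq0$ and $0<q<\alpha$, then $\sup_tE\rho(y(t))^q\le C\varepsilon^q$.*

Our Lyapunov function, its drift, and an auxiliary variance are

$$V(y):=E\log|\xi(y)|,\qquad D_\varepsilon(y):=EV(T_\varepsilon y)-V(y),\qquad S(y):=\mathrm{var}\log|\xi(y)| .$$

By Lemma 3(i) and the moments of $\bar Y$, both $V(y)-\log|y|$ and $S(y)$ are bounded. By construction $D_0=0$, so the drift measures only the feedback from the multipliers.

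**Lemma 4:** *Assume (a1)-(a4) and $\alpha<1$. Write states of unit norm as $y=(\varepsilon x,w)$.*

*(i) For some $\beta\in(0,\alpha)$, both $|D_\varepsilon(y)|$ and $\mathrm{var}\,V(T_\varepsilon y)+ES(T_\varepsilon y)-S(y)$ are at most $C\varepsilon^\alpha(1+|x|)^{\alpha-\beta}$.*

*(ii) There is a continuous function $g$ such that $\varepsilon^{-\alpha}D_\varepsilon(\varepsilon x_\varepsilon,w_\varepsilon)\to g(x,w)$ whenever $\varepsilon\to0$ and $(x_\varepsilon,w_\varepsilon)\to(x,w)$.*

*(iii) The function $\bar g(w):=Eg(-Y^Tw,w)$ is continuous and nonnegative on the unit sphere of $\mathcal W$. It is positive if $w_j\ne0$ for some critical $j$.*

Let $P$ be the projection onto the blocks of the critical sensors, and let $\mathcal W_*:=\mathrm{range}(AP)$. If $w=APz\neq0$, then $z^TPw>0$, so $Pw\ne0$. The minimum $g_-$ and the maximum $g_+$ of $\bar g$ on the unit sphere of $\mathcal W_*$ therefore satisfy $0<g_-\le g_+<\infty$.

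**Proposition 1:** *Under (a1)-(a4), for all sufficiently small $c>0$ and every $y(0)\ne0$,*

$$\lim_{t\to\infty}t^{-1}\log|s_j(t)-s_0|=\gamma\quad\text{w.p. 1},\qquad j=1,\dots,J.$$

*(i) If $\mu<\mu^*$, D-LMS converges for all small $c$. With $\lambda_+$ denoting the smallest nonzero eigenvalue,*

$$\gamma=-\tfrac c2\,\lambda_+(A\bar K^{-1})+o(c)\qquad\text{as }c\to0.$$

*(ii) If $\mu>\mu^*$, D-LMS diverges at every sensor for all small $c$. In this case $0<\alpha<1$ and*

$$0<g_-\le\liminf_{c\to0}\frac{\gamma}{(\mu c)^\alpha}\le\limsup_{c\to0}\frac{\gamma}{(\mu c)^\alpha}\le g_+ .$$

The mechanism is as follows. A multiplier accumulates the response of a filter to a nearly constant input. For $\alpha>1$ that response has a mean, which supplies negative feedback. For $\alpha<1$ it is dominated by rare bursts of either sign. Their effect on $\log|w|$ is governed by the classical integral

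$$\int_0^\infty\log|1-r^2|\ \alpha r^{-1-\alpha}\,dr=\pi\cot\frac{\pi\alpha}2,\qquad0<\alpha<2,\tag{3}$$

which is positive exactly when $\alpha<1$.

For a scalar parameter and a single critical sensor, the divergence rate has a closed form.

**Corollary 1:** *In case (ii), suppose that $p=1$ and that $j$ is the only critical sensor. With $\kappa:=E[|Y_j|^\alpha-|Y_j-1|^\alpha]$,*

$$\gamma\sim\frac{\pi\kappa^2\cot(\pi\alpha/2)}{2\alpha\,E[|M_j|^\alpha\log|M_j|]}\Big(\mu c\sum_{b\in\mathcal B_j}\big(1-|\mathcal N_b|^{-1}\big)\Big)^{\alpha}\qquad\text{as }c\to0 .$$

The multipliers are essential to this instability. Diffusion LMS multiplies its error by $(W\otimes I_p)M(t)$, where $W$ is a combination matrix. Under (a4), $E\|\Pi(n)\|^q<1$ for some $n$ and $q>0$. The corresponding inequality persists for $W$ near $I$, so weakly coupled diffusion LMS converges w.p. 1.

## 5. NUMERICAL EXAMPLE

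Let $p=1$ and $h_j(t)\sim\mathcal N(0,\sigma_j^2)$. Put $\sigma^2:=\max_j\sigma_j^2$ and $\nu:=2\mu\sigma^2$. For a sensor of largest variance,

$$k_j(1)=(1-\nu)\big[2\,\mathrm{erf}\big((2\nu)^{-1/2}\big)-1\big]+\sqrt{8\nu/\pi}\;e^{-1/(2\nu)} .$$

The table compares four stability limits. Its decimal entries are numerical roots of $k_j(1)=1$ and $E\log|M_j|=0$.

| Criterion | Limit on $\mu\sigma^2$ |
|---|---|
| Isolated filters, mean-square | $1/3$ |
| **D-LMS with $c\to0$, w.p. 1** | **0.526** |
| Averaged D-LMS, $\mu_u$ of [1] with $c\to0$ | $1$ |
| Isolated filters, w.p. 1 | $1.21$ |

Take $\mu\sigma^2=0.75$ and any network satisfying (a1). Every isolated filter converges w.p. 1, and the averaged system is exponentially stable for small $c$. Nevertheless, D-LMS diverges w.p. 1 for all sufficiently small $c>0$.

## 6. CONCLUSIONS

Under (a1)-(a4), weakly coupled D-LMS converges w.p. 1 below the first-absolute-moment limit of its worst sensor, and diverges above it. The topology affects the rates but not the threshold. Stability of the averaged system and convergence of every isolated filter do not, even together, guarantee stability.

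We have not treated $\mu=\mu^*$, nor quantified how small $c$ must be. The threshold for temporally correlated regressors, which [1] allows at small step-sizes, also remains open.

## APPENDIX

We repeatedly use the following bound. Let $F\neq0$ be a polynomial of bounded degree in a fixed finite set of regressors, and let $\|F\|$ be its largest coefficient in modulus. Then

$$\Pr(|F|\le\eta\|F\|)\le C\eta^\delta .\tag{4}$$

Indeed, for degree at most $m$ in $n$ variables, the Remez inequality of [14] bounds the volume of this sublevel set within a ball of radius $r\ge1$ by $Cr^n\eta^{1/m}$. Take $r$ to be a small negative power of $\eta$ and use (a3).

Since $\det T_\varepsilon=\det(M-\varepsilon A)$ has constant term near one, (4) and Cramer's rule give, uniformly for small $\varepsilon\ge0$,

$$\Pr(\|T_\varepsilon^{-1}\|>r)+\Pr(\|M^{-1}\|>r)\le Cr^{-\delta}.\tag{5}$$

### A. Proof of Lemma 1

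Drop the index $j$, and scale norms on $\mathbb R^p$ to have maximum one on the Euclidean unit sphere. Call a norm $|\cdot|_*$ *$\lambda$-good* if $E|Mv|_*\le\lambda|v|_*$ for all $v$. A $\lambda$-good norm gives $k(1)\le\lambda$. Conversely, if $\lambda>k(1)$, a multiple of $\sum_t\lambda^{-t}E|\Pi(t)v|$ is $\lambda$-good.

Every scaled norm dominates $v\mapsto|a^Tv|$ for some unit vector $a$. So a $\lambda$-good norm satisfies

$$(1+\lambda)|v|_*\ge E|v-Mv|_*\ge2\mu E\big[|a^Th||h^Tv|\big]\ge\mu|v|/C,$$

with $C$ independent of $\mu$. For $\lambda\le2$ this bounds $\mu$. It also makes the good norms a compact family when $\mu$ is bounded away from zero.

The set $\{\mu>0:k(1)\le1\}$ is nonempty, because $E|Mv|^2\le|v|^2$ for small $\mu$. By compactness it has a largest element $\mu^*$, at which a $1$-good norm exists. Let $M^*$ be the matrix for that step-size.

If $\mu=\theta\mu^*$ with $0<\theta<1$, then $|Mv|_*\le(1-\theta)|v|_*+\theta|M^*v|_*$. The inequality is strict when $M^*v$ is close to $-v$, an event of positive probability. By compactness of the sphere, $k(1)<1$.

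Finally, strict concavity gives $E|M^*v|_*^{1/2}<|v|_*^{1/2}$ on the sphere. This persists for $\mu$ near $\mu^*$, so $k(1/2)<1$ there. The last claim follows from $\gamma_j\le q^{-1}\log k_j(q)$. ∎

### B. Proof of Lemma 2

Let $\mathcal V_k$ be the span of the values of $y(k)$ over all choices of regressors. Let $\mathcal U_j$ be the subspace of states in which only $u_j$ may be nonzero. Let $\bar T$ be the map (1) with all regressors zero.

Suppose that some vector of $\mathcal V_k$ has $u_j\neq0$. Varying $h_j$ alone and subtracting the image under $\bar T$ shows that $\mathcal U_j\subset\mathcal V_{k+1}$. By induction, $\mathcal U_j\subset\mathcal V_l$ for all $l>k$.

Either $y(0)$ or $\bar Ty(0)$ has $u\neq0$, so $\mathcal V_2$ contains some $\mathcal U_i$. If $\mathcal U_i\subset\mathcal V_k$ and $j\neq i$ is a neighbor of $i$, then $\bar T\mathcal U_i$ contains vectors with $u_j\ne0$, because $\varepsilon L_{ji}\ne0$. Hence $\mathcal U_j\subset\mathcal V_{k+2}$. By connectivity, $\mathcal V_{2J}$ contains $\mathcal U:=\bigoplus_j\mathcal U_j$. With $n_0:=2J+1$, the space $\mathcal V_{n_0}$ contains $\mathcal U+\bar T\mathcal U$, which is the whole state space.

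Thus $F:=\phi(y(n_0))$ is a nonzero polynomial in the regressors. The minimum of $\|F\|$ over unit $\phi$ and $y(0)$ is a positive semialgebraic function of $\varepsilon$. It is therefore at least $\varepsilon^C$ for small $\varepsilon$ [15, Sec. 2.6]. By (4),

$$\Pr\big(|\phi(y(n_0))|\le\eta\,\varepsilon^C|\phi||y(0)|\big)\le C\eta^\delta .\tag{6}$$

Let $a_N:=E\log\|T_\varepsilon(N)\cdots T_\varepsilon(1)\|$ and $\gamma:=\lim a_N/N=\inf a_N/N$. Apply (6) with $\phi$ a top right singular vector of $T_\varepsilon(N)\cdots T_\varepsilon(n_0+1)$, which is independent of $y(n_0)$. Since $a_N\le a_{N-n_0}+C$, every unit $y(0)$ satisfies

$$a_N-C\log(1/\varepsilon)\le E\log|y(N)|\le a_N .$$

Iterating the lower bound over blocks of length $N$ shows that $N\gamma$ lies in the same interval. This proves (2).

The norm of the matrix product grows at rate $\gamma$ w.p. 1, by the subadditive ergodic theorem. Apply (6) with $\eta=e^{-\sqrt t}$ to the first $n_0$ steps as above, and to the last $n_0$ steps before $t$ with the given $\phi$. The Borel–Cantelli lemma then gives the same rate for $|\phi(y(t))|$. ∎

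### C. Proof of Lemma 3

Write $Y=I+Y'M(1)$, where $Y'$ has the law of $Y$ and is independent of $M(1)$.

*(i)* Fix $j$ and a unit vector $v\in\mathbb R^p$. The vectors $a:=Y_j^Tv$ and $a':=Y_j'^Tv$ have the same law, and $a=v+M_j(1)a'$. Given $a'$, the number $v^Ta$ is a polynomial in $h_j(1)$ with a quadratic coefficient of modulus at least $|a'|/C$. By (4), for every real $z$,

$$\Pr\big(|v^Ta-z|\le\eta,\ |a'|\ge\sqrt\eta\big)\le C\eta^\delta .\tag{7}$$

We may assume $\eta\le1/4$. If $|a|\le\eta$ and $|a'|<\sqrt\eta$, then $\|M_j(1)\|\ge1/(2\sqrt\eta)$. Together with (7), this gives $\Pr(|a|\le\eta)\le C\eta^\delta$. The same bound holds for $a'$, so (7) yields

$$\sup_z\Pr(|v^TY_jv-z|\le\eta)\le C\eta^\delta .\tag{8}$$

Now let $|y|=1$. If $|u|<\sqrt\eta$, then $|\xi(y)|\le\eta$ forces $\|A\|\bar Y\ge1/(2\sqrt\eta)$, and Markov's inequality applies. Otherwise choose $j$ with $|u_j|\ge\sqrt{\eta/J}$, and let $v:=u_j/|u_j|$. Then $v^T\xi_j(y)$ equals $L_{jj}|u_j|v^TY_jv$ plus a term independent of $Y_j$, and (8) applies.

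*(ii)* For $|y|=1$, let $y^0(n)=(\Pi(n)u,w^0(n))$ be the trajectory from $y$ under $T_0$. If $(1+\|A\|)\bar Y|u|\le1/2$, then $|w^0(n)|\ge1/2$. Hence, for $q<q'<\alpha$,

$$\rho(y^0(n))\le C\bar Y|u|,\qquad\Pr(|y^0(n)|<1/2)\le C|u|^{q'} .\tag{9}$$

Also, $\rho(y^0(n))/|u|\le\|\Pi(n)\|/|w^0(n)|$ when $u\neq0$. Let $n\to\infty$ along any convergent sequence of unit starting points. The last ratio tends to zero w.p. 1, because its denominator has a nonzero limit by part (i). Put $\theta:=2^{-q}/4$. By (9), dominated convergence and compactness, some fixed $n$ satisfies $E\rho(y^0(n))^q\le\theta|u|^q$ for all unit $y$.

Up to time $n$, the trajectories under $T_\varepsilon$ and $T_0$ differ by at most $\varepsilon Z$, where $Z$ has all moments and does not depend on $y$ or $\varepsilon$. So

$$\rho(y(n))\le\rho(y^0(n))+\Delta,\qquad\Delta:=\min\{1,\,2\varepsilon Z/|y^0(n)|\}.$$

By (9), there is $r>0$ such that $E\Delta^q\le C\varepsilon^q+\theta|u|^q$ when $|u|\le r$. Since $T_0$ is invertible w.p. 1, $\sup_yE\Delta^q\to0$ as $\varepsilon\to0$. The same bound therefore holds for $|u|>r$ when $\varepsilon$ is small. Thus

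$$E\rho(y(n))^q\le\tfrac12\rho(y)^q+C\varepsilon^q .$$

If $u(0)=0$, then $\rho(y(t))\le2\varepsilon Z$ for $t<n$. Iterating the last display completes the proof. ∎

### D. Proof of Lemma 4

*Tails.* Say that $X$ has *tail measure* $\Lambda$ if $r^\alpha E\varphi(X/r)\to\int\varphi\,d\Lambda$ as $r\to\infty$, for every bounded continuous $\varphi$ vanishing near zero. In polar coordinates, $\Lambda$ is the product of $\alpha r^{-1-\alpha}dr$ and a finite measure on the sphere. We use two published results.

**[R1]** ([13, Thm. C]) Let $M$ be a random invertible matrix with negative Lyapunov exponent, $k(\alpha)=1$, and $E[\|M\|^\alpha\max(\|M\|,\|M^{-1}\|)^\tau]<\infty$ for some $\tau>0$. Suppose that the closed semigroup generated by its support is strongly irreducible, contains a matrix with a simple dominant eigenvalue, preserves no proper convex cone, and is non-arithmetic in dimension one. Let $a$ be a vector such that the maps $z\mapsto Mz+a$ have no common fixed point. Then their stationary law has a nonzero symmetric tail measure $\Lambda$, and $E\Lambda(M^{-1}\cdot)=\Lambda$.

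**[R2]** ([16, Thm. 1.1]) Suppose that $\alpha$ is not an integer, and that $r^\alpha\Pr(\theta^TX>r)$ has a finite limit for every vector $\theta$, not always zero. Then $X$ has a tail measure, determined by these limits.

For critical $j$, the support of $M_j$ contains every reflection, so the semigroup contains the orthogonal group. The support also contains $I$ and a matrix with eigenvalues $-2,1,\dots,1$. With (a3) and (5), this verifies [R1] for every $a\ne0$. The stationary law is that of $Y_j^Ta$. By invariance and irreducibility, its tail measure is not carried by a hyperplane. So for $a,v\neq0$,

$$r^\alpha\Pr(\pm a^TY_jv>r)\to C_j(a,v)>0,$$

where $C_j$ is continuous and $\alpha$-homogeneous in $v$. Set $C_j=0$ if $a=0$ or $v=0$. Noncritical blocks have a finite moment of order above $\alpha$. In particular,

$$\Pr(\|Y\|>r)\le Cr^{-\alpha}.\tag{10}$$

The blocks of $Y$ are independent, so their tails add:

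$$r^\alpha\Pr(\pm\theta^TAYx>r)\to\sum_{j\text{ critical}}C_j((A\theta)_j,x_j).$$

By [R2], $AYx$ has a symmetric tail measure $\Lambda_x$, which is zero if $Px=0$. Its mass $m(x):=\Lambda_x\{|z|>1\}$ is at most $C|x|^\alpha$. Choosing a unit $\theta$ with $(A\theta)_j\ne0$ gives $m(x)\ge|x_j|^\alpha/C$ for each critical $j$.

For $|w|=1$, let $\Phi(x,w):=\int\log|w+z|\,\Lambda_x(dz)$. Since $\alpha<1$, the integral of the absolute value is at most $Cm(x)$. The Cauchy–Schwarz inequality gives $|w+z||w-z|\ge|1-|z|^2|$. By symmetry and (3),

$$\tfrac\pi2\cot(\pi\alpha/2)\,m(x)\le\Phi(x,w)\le Cm(x).\tag{11}$$

*(i)* Let $\xi_0:=\xi(y)$ and $\xi_1:=\xi_0-\varepsilon AY'(w+2Au)$. These are the limits of the $w$-components of two paths from $y$. The first path always uses $T_0$. The second uses $T_\varepsilon$ once and $T_0$ afterwards. Put $\sigma:=|u|+\varepsilon=\varepsilon(1+|x|)$ and $R:=\max_i\big|\log|\xi_i|\big|$. We claim that

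$$\Pr(R>z)\le C\sigma^\alpha e^{-\delta z},\qquad z\ge2.\tag{12}$$

By (10), $\Pr(|\xi_i-w|>r)\le C(\sigma/r)^\alpha$, which handles large values of $|\xi_i|$. For small values, let $r_0:=1/(4+4\|A\|)$. If $|u|\ge r_0$, the claim follows from (5) and Lemma 3(i), applied after the first step.

If $|u|<r_0$, let $\tau\ge1$ be the first time that path $i$ is at distance at least $r_0$ from $(0,w)$. On $\{\tau=\infty\}$ we have $|\xi_i|\ge1/2$. On $\{\tau<\infty\}$, the state $y_\tau$ has its $w$-component within $1/4$ of $w$, so $|y_\tau|\ge1/2$. Given the past, $\xi_i$ and $\xi_i-w$ are the values of an independent copy of $\xi$ at $y_\tau$ and at $y_\tau-(0,w)$. Applying Lemma 3(i) to each gives, for a constant $r_1>0$,

$$\Pr(|\xi_i|<e^{-z})\le Ce^{-\delta z}\Pr(\tau<\infty),$$

$$\tfrac12\Pr(\tau<\infty)\le\Pr(|\xi_i-w|>r_1)\le C\sigma^\alpha .$$

This proves (12).

Let $\Delta:=\log|\xi_1|-\log|\xi_0|$. Then $D_\varepsilon(y)=E\Delta$ and $|\Delta|\le\log(1+C\varepsilon\|Y'\|e^R)$. By (10) and $\alpha<1$, $E[|\Delta|;R\le2]\le C\varepsilon^\alpha$.

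Fix $0<\beta<\min(\alpha/2,\delta/4)$, with $\delta$ from (12). Then $E[e^{4\beta R};R>2]\le C\sigma^\alpha$. Splitting at $\|Y'\|=1/\sigma$ gives $E[\|Y'\|^{2\beta};R>2]\le C\sigma^{\alpha-2\beta}$. Using $\log(1+z)\le z^\beta/\beta$ and Cauchy–Schwarz,

$$E[(1+R)|\Delta|]\le C\varepsilon^\alpha+C\varepsilon^\beta E[\|Y'\|^\beta e^{2\beta R};R>2]\le C\varepsilon^\beta\sigma^{\alpha-\beta}.$$

This bounds $|D_\varepsilon(y)|$. It also gives the second assertion, because

$$\begin{aligned}\mathrm{var}\,V(T_\varepsilon y)+ES(T_\varepsilon y)-S(y)&\le E(\log|\xi_1|-V(y))^2-E(\log|\xi_0|-V(y))^2\\&\le CE[(1+R)|\Delta|].\end{aligned}$$

*(ii)* Write $\xi_i=w_\varepsilon+\varepsilon X_i$. Then $X_0=AYx$ and $X_1=Ax+AY'(M(1)x-w)$, up to errors $o(1)(\|Y\|+\|Y'\|)$. By (10), these errors do not affect the tail limits. The two tail measures are $\Lambda_x$ and $E\Lambda_{Mx-w}$. The latter follows by conditioning on $M(1)$ and dominated convergence.

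Consider $\varepsilon^{-\alpha}E\log(|\xi_i|/|w_\varepsilon|)$. For small $\eta$, the event $\{|\varepsilon X_i|\le\eta\}$ contributes at most $C\eta^{1-\alpha}$ in absolute value, by (10). The event $\{|\log|\xi_i||>z\}$ contributes at most $C(1+z)e^{-\delta z}$, by (12). Here $C$ may depend on $x$. After continuous cutoffs remove these two regions, the definition of the tail measure applies. Letting $\eta\to0$ and $z\to\infty$ proves the convergence, with

$$g(x,w)=E\Phi(Mx-w,w)-\Phi(x,w).$$

The limit is continuous because the convergence holds along all sequences $(x_\varepsilon,w_\varepsilon)$.

*(iii)* Part (i) gives $|g(x,w)|\le C(1+|x|)^{\alpha-\beta}$, so $\bar g$ is continuous by dominated convergence. Consider the chain

$$\chi(n+1)=M(n+1)\chi(n)-w\tag{13}$$

with $\chi(0)=0$. Since the $M(t)$ are symmetric and i.i.d., $\chi(n)$ has the law of $-\sum_{t<n}\Pi(t)^Tw$. Hence

$$E\Phi(\chi(n+1),w)-E\Phi(\chi(n),w)=Eg(\chi(n),w)\to\bar g(w).$$

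It follows that $\bar g(w)=\lim n^{-1}E\Phi(\chi(n),w)$, which is nonnegative by (11).

For some $\omega>0$, Markov's inequality gives $\Pr(\sum_{t\ge n}\|\Pi(t)\|>1)\le Ce^{-\omega n}$. If $j$ is critical and $w_j\ne0$, then [R1] gives

$$\Pr(|\chi_j(n)|>r)\ge r^{-\alpha}/C-Ce^{-\omega n},\qquad r\ge1,$$

with $C$ depending on $w$. Integrating against $\alpha r^{\alpha-1}dr$ over $[1,e^{\omega n/\alpha}]$ yields $E|\chi_j(n)|^\alpha\ge n/C-C$. By (11), $\bar g(w)>0$. ∎

### E. Proof of Proposition 1

The almost sure limit follows from Lemma 2. Let $\ell:=\log(1/\varepsilon)$.

*(i)* The matrix $B:=A(2\mu\bar K)^{-1}$ is self-adjoint and positive definite on $\mathcal W$ for the inner product $\langle a,b\rangle:=a^TA^\dagger b$. Its least eigenvalue there is $\lambda_1=\lambda_+(A\bar K^{-1})/(2\mu)$. Let $e$ be a corresponding eigenvector with $\langle e,e\rangle=1$.

Use the coordinates $u$ and $z:=w+Bu$. Since $B\,E[M]=B-A$, one step changes $z$ by $B(M-E[M])u-\varepsilon B(w+2Au)$. This increment has mean $-\varepsilon Bz+O(\varepsilon|u|)$. Define

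$$\mathcal E:=|u|^2+\langle z,z\rangle,\quad f_1:=\tfrac12\log\mathcal E,\quad f_2:=1-\frac{\langle e,z\rangle^2}{\mathcal E},\quad\mathcal R:=\frac{\langle z,Bz\rangle}{\mathcal E}.$$

At a unit state, one step has size at most $C(1+\|M\|)(\rho+\varepsilon)$, and the $u$-derivatives of $f_1$ and $f_2$ are $O(\rho)$. Apply Taylor's formula, using (5) to control the logarithm on steps larger than $1/2$. The expected increments of $f_1$ and $f_2$ are, respectively,

$$-\varepsilon\mathcal R+O(\rho^2+\varepsilon^2),\qquad-2\varepsilon(1-f_2)(\mathcal R-\lambda_1)+O(\rho^2+\varepsilon^2).$$

Moreover, $-C\rho^2\le\mathcal R-\lambda_1\le Cf_2$.

Start from $(0,e)$, and take $N:=\lceil\ell^2/\varepsilon\rceil$ and $1<q<\min(\alpha,2)$. Lemma 3(ii) gives $E\rho(y(t))^2\le C\varepsilon^q$. Thus $Ef_2(y(t))\le CN\varepsilon^q\to0$, uniformly for $t\le N$. Summing the increments of $f_1$ yields

$$E\log\big(|y(N)|/|y(0)|\big)=-\varepsilon N(\lambda_1+o(1)).$$

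Since $\varepsilon N\ge\ell^2$, (2) gives $\gamma=-\varepsilon\lambda_1+o(\varepsilon)$.

*(ii)* Fix $H>0$ and let $N:=\lceil H\ell\varepsilon^{-\alpha}\rceil$. Start from $u(0)=0$ and a unit vector $w(0)\in\mathcal W_*$. Write $y(t)/|y(t)|=(\varepsilon\hat x(t),\hat w(t))$ and $G_t:=\varepsilon^{-\alpha}D_\varepsilon(y(t))$. By Lemmas 3(ii) and 4(i), the $G_t$ are bounded in $L^{q_0}$ for some $q_0>1$, uniformly in $t$ and $\varepsilon$.

**[S1]** *Averaging the drift.* Let $\tau$ be uniform on $\{0,\dots,N-1\}$ and independent of the regressors. By Lemma 3(ii), every sequence $\varepsilon\to0$ has a subsequence along which $(\hat x(\tau),\hat w(\tau))$ converges in law to some $(\chi(0),w)$ with $|w|=1$. We work along that subsequence.

By (1), the process $(\hat x(\tau+k),\hat w(\tau+k))_{k\ge0}$ converges in finite-dimensional laws to $(\chi(k),w)$, where $\chi$ obeys (13). This limit is stationary, because the laws of $\tau$ and $\tau+1$ differ by $1/N$ in total variation. Since $\Pi(k)\to0$, the stationary solution of (13) for given $w$ is unique and ergodic, and its marginal is the law of $-Y^Tw$. Lemma 4, uniform integrability and the $L^1$ ergodic theorem give

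$$EG_\tau\to E\bar g(w),\qquad\lim_{n\to\infty}\lim_{\varepsilon\to0}E\Big(\frac1n\sum_{k<n}G_{\tau+k}\Big)^-=0,\tag{14}$$

where $(\cdot)^-$ is the negative part. It remains to show that $w\in\mathcal W_*$, where $\bar g$ is positive.

**[S2]** *The norm never drops much.* The process $V(y(t))-\varepsilon^\alpha\sum_{i<t}G_i$ is a martingale. Sum the variance bound of Lemma 4(i) over time; the terms in $S$ telescope. The variance at time $N$ is thus $O(1+N\varepsilon^\alpha)=O(\ell)$. By Doob's inequality, the oscillation of the martingale on $[0,N]$ is $o(\ell)$ in probability.

For $r\le t\le N$ and any $n$,

$$-\sum_{i=r}^{t-1}G_i\le\sum_{i<N}\Big(\frac1n\sum_{k<n}G_{i+k}\Big)^-+2n\max_{i<N+n}|G_i| .$$

The maximum has mean $O(N^{1/q_0})$. By (14), the supremum of the left side over $r$ and $t$ is $o(N)$ in probability. Since $V(y)-\log|y|$ is bounded,

$$\max_{r\le t\le N}\log\frac{|y(r)|}{|y(t)|}=o(\ell)\quad\text{in probability}.\tag{15}$$

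**[S3]** *The noncritical sensors are negligible.* Let $Q$ be the orthogonal projection onto $\mathcal W_*^\perp$. Then $QAP=0$, so $Qw(t)=\sum_{k<t}QA(I-P)u(k)$. Solving (1) for $(I-P)u(k)$ gives

$$|Qw(t)|\le C\varepsilon\sum_{r<t}Z_r|y(r)|,\qquad Z_r:=\sum_{k\ge r+1}\|M(k)\cdots M(r+2)(I-P)\|,$$

where an empty product is $I$. The $Z_r$ are identically distributed and involve only noncritical sensors. So they have a finite moment of some order $q\in(\alpha,1)$, and

$$E\Big(\varepsilon\sum_{r<N}Z_r\Big)^q\le CN\varepsilon^q=O(\ell\varepsilon^{q-\alpha}).$$

With probability tending to one, $\varepsilon\sum_{r<N}Z_r\le\varepsilon^{(q-\alpha)/2}$. Combined with (15), this gives $\max_{t\le N}|Q\hat w(t)|\to0$ in probability. Therefore $w\in\mathcal W_*$ w.p. 1, and $g_-\le E\bar g(w)\le g_+$.

Finally, $E\log|y(N)|=N\varepsilon^\alpha EG_\tau+O(1)$. By (2), $|\varepsilon^{-\alpha}\gamma-EG_\tau|\le C/H$, with $C$ independent of $H$. Every limit point of $\varepsilon^{-\alpha}\gamma$ thus lies in $[g_--C/H,\ g_++C/H]$. Letting $H\to\infty$ completes the proof. ∎

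### F. Proof of Corollary 1

Let $l$ be the $j$-th column of $L$. The unit vectors of $\mathcal W_*$ are $w=\pm l/|l|$. The measure $\Lambda_x$ is carried by the line through $l$, so the first inequality in (11) is an equality. Goldie's formula [12, Thm. 4.1] states that $r^\alpha\Pr(|Y_j|>r)\to\kappa_0$, where $\kappa_0:=\kappa/(\alpha E[|M_j|^\alpha\log|M_j|])$. Thus

$$\Phi(x,w)=\tfrac\pi2\cot(\pi\alpha/2)\,\kappa_0\,|l|^\alpha|x_j|^\alpha .$$

Because $E|M_j|^\alpha=1$, the function $g(x,w)$ is the same multiple of $E[|M_jx_j-w_j|^\alpha-|M_jx_j|^\alpha]$. Averaging this expectation over $x_j=-Y_j'w_j$ gives $\kappa|w_j|^\alpha$. Since $|l||w_j|=L_{jj}=\sum_{b\in\mathcal B_j}(1-|\mathcal N_b|^{-1})$,

$$g_-=g_+=\tfrac\pi2\cot(\pi\alpha/2)\,\kappa_0\,\kappa\,L_{jj}^\alpha ,$$

and Proposition 1(ii) gives the result. ∎
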